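# Sharp complexity of a restarted three-term vector conjugate gradient method on strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how the worst-case iteration count of the DVM-R3TCG method of Zhang, Gao and He depends on the condition number $\kappa$ of smooth strongly convex objectives. With any standard vector Wolfe steps, the method reduces its criticality measure by a factor $\delta$ in $O(\kappa^2\log(1/\delta)+V)$ iterations. Here $V$ is the total variation of the metric, which is independent of $\delta$ and small for nearly critical starting points. For large $\kappa$ and small $\delta$, two examples require $\Omega(\kappa^2\log(1/\delta))$ iterations from suitable nearly critical starting points. One has two objectives and three variables and uses exact line search. The other has four quadratic objectives and five variables and covers every Wolfe line search that does not pass the exact step. Vector steepest descent needs only $O(\kappa\log(1/\delta))$ iterations. The second example also shows that the vector PRP+, HS+ and LS+ methods with exact line search have worst-case complexity $\Theta(\kappa^2\log(1/\delta))$ on strongly convex quadratics. Finally, changing one term in the denominator of the DVM-R3TCG coefficient lowers the upper bound to $O(\kappa\log(1/\delta)+V)$.

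**Keywords:** vector optimization; conjugate gradient method; worst-case complexity; lower bound; condition number; vector Wolfe line search

**Mathematics Subject Classification:** 65K05, 90C29, 90C60

## 1. Introduction

Design and planning problems often involve several criteria that cannot be minimized at the same point. They lead to the problem

$$\min_K F(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is smooth and the cone $K$ orders the objective values. Descent methods for (1.1) improve all criteria at each iteration. The basic one is vector steepest descent [2, 3]. Vector conjugate gradient methods add a multiple of the previous direction, with the aim of converging faster on ill-conditioned problems. Examples are the nonnegative Polak–Ribière–Polyak and Hestenes–Stiefel methods (PRP+, HS+) of Lucambio Pérez and Prudente [4] and the nonnegative Liu–Storey method (LS+) studied in [5].

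Zhang, Gao and He [1] recently introduced DVM-R3TCG, which combines a new conjugate coefficient with a restart test, a safeguard and a diagonal metric. They prove subsequential convergence for nonconvex problems. They also bound by $O(\tau^{-2})$ the number of iterations needed to reach criticality $\tau$, assuming that all step lengths are at least some $\underline\alpha>0$ [1, Theorem 4.5]. The size of $\underline\alpha$ is not estimated, so this bound does not tell whether the method can be much slower than steepest descent.

Strongly convex problems are a natural setting for this question. Vector steepest descent converges linearly on them, with an iteration count proportional to the condition number $\kappa$ [6, 7]. The effect of imbalance between objectives on this rate is studied in [8], and general first-order lower bounds of order $\sqrt\kappa$ are given in [9]. For one objective, the strongly convex analysis of PRP with exact line search goes back to Polak and Ribière [10]. Das Gupta, Freund, Sun and Taylor [11] sharpened it and computed examples, of up to four iterations, on which PRP does no better than gradient descent.

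The closest negative results for several objectives are due to Lucambio Pérez and Prudente [12]. They show that the vector Fletcher–Reeves method can lose descent on two strongly convex quadratics. They also give smooth biobjective problems on which the Fletcher–Reeves and Dai–Yuan methods fail to converge under the standard Wolfe conditions. They trace these failures to the gap between the largest directional derivative and a weighted average of the directional derivatives. Our examples use the same gap, but concern methods that keep sufficient descent and converge. We know of no earlier proof that such a method can need an extra power of $\kappa$ compared with steepest descent.

The contributions are as follows.

(1) Under strong convexity and any standard Wolfe line search, DVM-R3TCG reaches relative accuracy $\delta$ in $O(\kappa^2\log(1/\delta)+V)$ iterations, where $V$ is the total variation of the metric. No lower bound on the step lengths is assumed (Theorem 4.1).

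(2) For large $\kappa$ and small $\delta$, the term $\kappa^2\log(1/\delta)$ is attained from suitable starting points with $V\le1$. Four quadratics suffice for all parameter values and all Wolfe steps that do not overshoot (Theorem 5.1). Two smooth objectives suffice with exact line search (Theorem 5.3). The quadratic example also gives the exact worst-case order of PRP+, HS+ and LS+ with exact line search on strongly convex quadratics (Corollary 5.2).

(3) The loss is removed by changing one term of the method. Replacing a difference of maxima by the maximum of the differences gives $O(\kappa\log(1/\delta)+V)$ iterations under the assumptions in (1). The two versions coincide for $m=1$, so the extra factor $\kappa$ first appears with the second objective.

Section 2 collects the preliminaries and Section 3 describes the algorithms. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes the paper.

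## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Matrices carry the spectral norm.

### *2.1. Cone order and the metric steepest descent direction*

Let $K$ be a closed convex pointed cone with nonempty interior, whose dual cone $K^*$ is generated by a finite set $Z$ of unit vectors. Put

$$f_\lambda:=\langle\lambda,F\rangle\quad(\lambda\in Z),\qquad H(x,d):=\max_{\lambda\in Z}\langle\nabla f_\lambda(x),d\rangle .$$

The function $H(x,\cdot)$ is sublinear. For $K=\mathbb R^m_+$, the set $Z$ is the standard basis and the $f_\lambda$ are the objectives.

**Assumption 2.1.** Every $f_\lambda$, $\lambda\in Z$, is $\nu$-strongly convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient. We set $\kappa:=L/\nu$.

For an iterate $x_k$ and a symmetric matrix with $m_LI\preceq U_k\preceq m_UI$, where $m_L>0$, define

$$p_k:=\arg\min_d\Big\{H(x_k,d)+\tfrac12d^TU_kd\Big\},\qquad a_k:=-H(x_k,p_k).$$

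The point $x_k$ is $K$-critical exactly when $p_k=0$. Minimizing first along rays gives

$$a_k=p_k^TU_kp_k,\qquad \sqrt{a_k}=\max\{-H(x_k,d): d^TU_kd\le1\}. \tag{2.1}$$

For a noncritical starting point, we study

$$T_\delta:=\min\{k:\|p_k\|\le\delta\|p_0\|\},\qquad 0<\delta\le\tfrac12 .$$

### *2.2. Vector Wolfe line search*

Fix $0<\rho<\sigma<1$ and $e\in\operatorname{int}K$ with $0<c_e\le\langle\lambda,e\rangle\le1$ for $\lambda\in Z$. Given $d_k$ with $h_k:=-H(x_k,d_k)>0$, let

$$s_k:=\alpha_kd_k,\qquad x_{k+1}:=x_k+s_k,\qquad \gamma_k:=-H(x_{k+1},d_k)/h_k .$$

We call $\gamma_k$ the *ratio* of the step. The standard vector Wolfe conditions are

$$f_\lambda(x_{k+1})\le f_\lambda(x_k)-\rho\alpha_kh_k\langle\lambda,e\rangle\quad(\lambda\in Z),\qquad \gamma_k\le\sigma. \tag{2.2}$$

The strong conditions also require $\gamma_k\ge-\sigma$. A step is *exact* if $\gamma_k=0$, and it *does not overshoot* if $\gamma_k\ge0$.

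Under Assumption 2.1, the function $\alpha\mapsto H(x_k+\alpha d_k,d_k)$ is continuous, strictly increasing and unbounded above. Each ratio in $[0,\sigma]$ therefore determines one step. Integration along the step shows that every ratio in $[\rho,\sigma]$ gives a strong Wolfe step. For quadratic objectives and $\rho\le\frac12$, the trapezoidal rule shows that every ratio in $[0,\sigma]$ does.

As in [7], we use the merit function

$$\Phi(x):=\sup_{x'}\min_{\lambda\in Z}\{f_\lambda(x)-f_\lambda(x')\}\ge0 .$$

**Lemma 2.1.** *Under Assumption 2.1 and* (2.2),

$$\Phi(x_k)\le\frac{m_Ua_k}{2\nu},\qquad \Phi(x_{k+1})\le\Phi(x_k)-\rho c_e\alpha_kh_k, \tag{2.3}$$

$$\frac{(1-\sigma)h_k}{L}\le\alpha_k\|d_k\|^2\le\frac{2h_k}{\nu}. \tag{2.4}$$

*Proof.* Strong convexity and (2.1) give, for every $d$,

$$\min_\lambda\{f_\lambda(x_k)-f_\lambda(x_k+d)\}\le-H(x_k,d)-\frac\nu2\|d\|^2\le\sqrt{m_Ua_k}\,\|d\|-\frac\nu2\|d\|^2 .$$

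Maximizing over $d$ proves the first part of (2.3). The second part follows from (2.2). For $d=s_k$ the left side above is nonnegative, so the first inequality gives the upper bound in (2.4). The lower bound follows from

$$(1-\sigma)h_k\le H(x_{k+1},d_k)-H(x_k,d_k)\le L\alpha_k\|d_k\|^2.\qquad\square$$

## 3. Algorithm description

### *3.1. The DVM-R3TCG algorithm*

The parameters of [1] satisfy $\mu>\frac12$, $\widehat\mu,\xi\in(0,1)$, $\eta,\psi,\omega>0$, $0\le\zeta_k\le\bar\zeta<1-\widehat\mu$ and $0<m_L\le1\le m_U$. A unit vector $\lambda^0\in\operatorname{int}K^*$ is fixed, and $\chi:=1-1/(2\mu)$. For $k\ge1$ define

$$\begin{aligned}
S_k&:=\max\{H(x_k,d_{k-1}),0\}, & N_k&:=a_k+\tfrac12\sqrt{a_k/a_{k-1}}\,\big[H(x_k,p_{k-1})-a_{k-1}\big],\\
T_{k,3}&:=H(x_k,d_{k-1})-H(x_{k-1},d_{k-1}),\quad & W_k&:=\max\{\eta\sqrt{a_ka_{k-1}},\,a_{k-1},\,T_{k,3},\,h_{k-1}\}.
\end{aligned}$$

Only the absolute value of the coefficient is used in [1], so we write $\beta_k:=|N_k|/W_k$. The candidate and final directions are

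$$\widetilde d_k:=\begin{cases}(1-\zeta_kS_k/W_k)\,p_k+\beta_kd_{k-1},&\beta_kS_k\le\widehat\mu a_k,\\[2pt] \Big(1+\dfrac{\xi a_k}{\max\{a_k,\psi\|p_k\|\}}\Big)p_k,&\text{otherwise},\end{cases} \tag{3.1}$$

$$d_k:=\begin{cases}\widetilde d_k,&H(x_k,\widetilde d_k)\le-\chi a_k,\\[2pt] p_k-\dfrac{a_k}{2\mu\max\{H(x_k,-\widetilde d_k),\psi\|\widetilde d_k\|\}}\,\widetilde d_k,&\text{otherwise}.\end{cases} \tag{3.2}$$

**Algorithm 3.1. DVM-R3TCG [1]**

**Step 0.** Choose $x_0$, and set $U_0=I$ and $k=0$.

**Step 1.** Compute $p_k$, and stop if $p_k=0$.

**Step 2.** Take $d_0=p_0$ if $k=0$, and use (3.1)–(3.2) otherwise.

**Step 3.** Choose $\alpha_k$ by the line search and set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4.** Let $y_k=(JF(x_{k+1})-JF(x_k))^T\lambda^0$ and write $U_k=\operatorname{Diag}(u_k)$. Define $u_{k+1,i}$ as the projection of $(s_{k,i}y_{k,i}+\omega u_{k,i})/(s_{k,i}^2+\omega)$ onto $[m_L,m_U]$. Increase $k$ and return to Step 1.

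### *3.2. A modified denominator and the classical coefficients*

The *modified method* is Algorithm 3.1 with $T_{k,3}$ replaced in $W_k$ by

$$\widehat T_{k,3}:=\max_{\lambda\in Z}\langle\nabla f_\lambda(x_k)-\nabla f_\lambda(x_{k-1}),d_{k-1}\rangle . \tag{3.3}$$

It needs no additional evaluations. We have $\widehat T_{k,3}\ge T_{k,3}$, with equality for $m=1$.

The PRP+, HS+ and LS+ methods [4, 5] use $U_k=I$, $d_0=p_0$ and $d_k=p_k+\beta_kd_{k-1}$, where

$$\beta_k=\frac{\max\{a_k+H(x_{k-1},p_k),0\}}{W_k},\qquad W_k=a_{k-1},\ \ T_{k,3},\ \ h_{k-1},\ \text{ respectively}. \tag{3.4}$$

### *3.3. Sufficient descent and the length of the direction*

In this section and the next, $c$ and $C$ denote positive constants that depend only on $\rho,\sigma,c_e,\mu,\widehat\mu,\bar\zeta,m_L,m_U$. The first inequality below is [1, Proposition 3.1]. We include the argument to cover the modified method.

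**Lemma 3.1.** *For the original and the modified method,*

$$h_k\ge\chi a_k\quad(k\ge0),\qquad \|d_k\|\le C(\|p_k\|+\beta_k\|d_{k-1}\|)\quad(k\ge1).$$

*If step $k-1$ does not overshoot, then $d_k=p_k+\beta_kd_{k-1}$.*

*Proof.* We have $h_0=a_0$. If $h_{k-1}>0$, then $W_k\ge S_k$. Sublinearity therefore gives

$$H(x_k,-\widetilde d_k)\ge-H(x_k,\widetilde d_k)\ge(1-\bar\zeta-\widehat\mu)a_k$$

in both cases of (3.1). In the second case of (3.2), the coefficient of $-\widetilde d_k$ is thus at most $1/(2\mu(1-\bar\zeta-\widehat\mu))$, and $H(x_k,d_k)\le-a_k+a_k/(2\mu)=-\chi a_k$. Both inequalities follow. If $S_k=0$, then $\widetilde d_k=p_k+\beta_kd_{k-1}$ and $H(x_k,\widetilde d_k)\le-a_k$, so the candidate is accepted. □

**Remark 3.1.** The convergence proofs in [1] use $W_k$ only through the inequalities $W_k\ge a_{k-1}$ and $W_k\ge T_{k,3}$. The nonconvex results of [1] therefore remain valid for the modified method.

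## 4. Upper complexity bounds

In this section Assumption 2.1 holds and all steps satisfy (2.2). Put

$$b_k:=\sqrt{a_k},\qquad t_k:=\frac{\|d_k\|}{b_k},\qquad g_k:=\frac{L\alpha_kh_k}{a_k},\qquad V_k:=\|U_{k+1}-U_k\|,\qquad V:=\sum_kV_k .$$

Let $\Gamma:=\kappa$ for the original method and $\Gamma:=1$ for the modified method.

The number $g_k$ measures the progress of step $k$. The next lemma shows that little progress forces the next direction to be shorter, unless the metric changes substantially. It is a quantitative form of the idea behind Property $(*)$ of Gilbert and Nocedal [13].

**Lemma 4.1.** *If $p_{k+1}\ne0$, then $t_{k+1}\le C\big(\sqrt{\Gamma g_k}+V_k\big)t_k$.*

*Proof.* Let $\Delta_k:=\max_\lambda\|\nabla f_\lambda(x_{k+1})-\nabla f_\lambda(x_k)\|$, so that $|H(x_{k+1},d)-H(x_k,d)|\le\Delta_k\|d\|$. Each of $U_k,U_{k+1}$ is at most $1+V_k/m_L$ times the other. The second formula in (2.1) therefore gives

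$$|b_{k+1}-b_k|\le C(\Delta_k+b_kV_k).$$

Since

$$N_{k+1}=b_{k+1}(b_{k+1}-b_k)+\frac{b_{k+1}}{2b_k}\big[H(x_{k+1},p_k)-H(x_k,p_k)\big],$$

we obtain

$$|N_{k+1}|\le Cb_{k+1}(\Delta_k+b_kV_k). \tag{4.1}$$

Lemma 3.1 and $W_{k+1}\ge a_k$ now yield

$$t_{k+1}\le C+C\Big(\frac{\Delta_kb_k}{W_{k+1}}+V_k\Big)t_k .$$

By (2.4), $g_kt_k^2\ge(1-\sigma)h_k^2/a_k^2\ge(1-\sigma)\chi^2$. Hence the constant term is at most $C\sqrt{g_k}\,t_k$.

For the original method, (2.4) gives $\Delta_k^2\le L^2\alpha_k^2\|d_k\|^2\le2\kappa g_ka_k$. Thus $\Delta_kb_k/W_{k+1}\le\sqrt{2\kappa g_k}$.

For the modified method we use cocoercivity. A convex function $f$ with $L$-Lipschitz gradient satisfies $\|\nabla f(x')-\nabla f(x)\|^2\le L\langle\nabla f(x')-\nabla f(x),x'-x\rangle$ [14, Theorem 2.1.5]. Applied to every $f_\lambda$, this gives

$$\Delta_k^2\le L\alpha_k\widehat T_{k+1,3}\le L\alpha_kW_{k+1}.$$

Thus $\Delta_kb_k/W_{k+1}\le\sqrt{L\alpha_k}\le\sqrt{g_k/\chi}$. □

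**Theorem 4.1.** *Suppose that Assumption 2.1 holds and all steps satisfy the standard vector Wolfe conditions. Then DVM-R3TCG satisfies*

$$T_\delta\le C\big(\kappa^2\log(1/\delta)+V\big).$$

*The modified method, and hence the original method when $m=1$, satisfies*

$$T_\delta\le C\big(\kappa\log(1/\delta)+V\big).$$

*In both cases, if $L_0$ is a Lipschitz constant of $x\mapsto JF(x)^T\lambda^0$, then*

$$V\le\frac{C(1+L_0)\|p_0\|^2}{\omega\nu^2}. \tag{4.2}$$

*Proof.* Let $1\le\bar k<T_\delta$ and $\tau:=\delta\|p_0\|$. For $k\le\bar k$, (2.1) and (2.3) give $a_k\ge c(\tau^2+\nu\Phi(x_k))$. Using (2.3) again,

$$\tau^2+\nu\Phi(x_{k+1})\le(1-cg_k/\kappa)\big(\tau^2+\nu\Phi(x_k)\big).$$

Taking logarithms and summing, we find

$$\sum_{k<\bar k}g_k\le C\kappa\log\Big(1+\frac{\nu\Phi(x_0)}{\tau^2}\Big)\le C\kappa\log(1/\delta). \tag{4.3}$$

Next, $t_0\le m_L^{-1/2}$. Also $\chi a_k\le h_k\le\sqrt{m_U}\,b_k\|d_k\|$, so $t_{\bar k}\ge\chi m_U^{-1/2}$. Multiply the inequalities of Lemma 4.1 for $k<\bar k$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities then give

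$$c\bar k\le\sum_{k<\bar k}\big(\sqrt{\Gamma g_k}+V_k\big)\le\Big(\Gamma\bar k\sum_{k<\bar k}g_k\Big)^{1/2}+V .$$

Hence $\bar k\le C(\Gamma\sum_{k<\bar k}g_k+V)$, and (4.3) proves both iteration bounds.

Step 4 gives $V_k\le(L_0+m_U)\|s_k\|^2/\omega$, as in [1, Lemma 2.2]. By (2.3) and (2.4),

$$\sum_k\|s_k\|^2\le\frac2\nu\sum_k\alpha_kh_k\le\frac{C\|p_0\|^2}{\nu^2}.$$

This proves (4.2). □

**Remark 4.1.** Vector steepest descent has $U_k=I$ and $d_k=p_k$, so $g_k\ge1-\sigma$ by (2.4). Thus (4.3) recovers its bound $T_\delta=O(\kappa\log(1/\delta))$ for every Wolfe line search.

**Remark 4.2.** He and Liu [15] use in their denominator the gradient difference of the objective with the largest directional derivative. The proof above needs the maximum over all objectives in (3.3). In the examples below, the objectives that inflate $\beta_k$ have very negative derivatives along $d_k$.

## 5. Lower complexity bounds

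From now on $K=\mathbb R^m_+$, and the objectives are numbered $f_0,\dots,f_{m-1}$. The parameters of Algorithm 3.1 are arbitrary admissible values. In the constructions, the positive constants $c,C,c_i,C_i$ depend only on $\sigma$ and $\eta$. The number $\Lambda$ is large in terms of these constants and will be proportional to $\kappa$.

The idea is as follows. The objective $f_0$ determines the line search and, almost exactly, the direction $p_k$. The other objectives are active in the subproblem with tiny multipliers, yet their curvature enters $N_k$ at full strength. This makes $\beta_kd_{k-1}$ longer than $p_k$ by a factor of order $\Lambda$, and the iterates spiral slowly around the minimizer of $f_0$. Auxiliary variables keep the other objectives decreasing during the rotation. The use of an extra variable to supply descent while the others cycle goes back to Powell [16].

### *5.1. Reduction to a planar model*

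Write points as $X=(x,z)\in\mathbb R^2\times\mathbb R^{m-1}$, with coordinates $x^{(i)}$ and $z^{(j)}$. Let

$$B:=\operatorname{Diag}(2,1),\qquad \varphi_0(x):=\tfrac12x^TBx,\qquad x_0:=(1,t)^T,\qquad t:=\min\{(1-\sigma)/5,\,1/\eta\}.$$

Take smooth strongly convex functions $\varphi_1,\dots,\varphi_{m-1}$ on $\mathbb R^2$ with bounded Hessians, and a function $Y\in C_c^\infty(\mathbb R^2)$. Choose $\Pi\in C_c^\infty(\mathbb R^{m+1})$ with $\Pi(x,z)=Y(x)\sum_jz^{(j)}$ for $\|z\|\le1$, taking $\Pi=0$ if $Y=0$. For $\varepsilon>0$, define $F^\varepsilon$ by

$$\begin{aligned}
f_0(X)&=\varphi_0(x)+3\Lambda\|z\|^2+\varepsilon^5\Pi(X/\varepsilon^2),\\
f_j(X)&=\varepsilon^4\varphi_j(x/\varepsilon^2)+3\Lambda\|z\|^2+z^{(j)},\qquad 1\le j\le m-1 .
\end{aligned} \tag{5.1}$$

The last term of $f_0$ has Hessian $O(\varepsilon)$. Let $\mathcal B_\varepsilon$ be the open ball of radius $\varepsilon^4$ about $(\varepsilon^2x_0,\varepsilon^3\mathbf 1)$, where $\mathbf 1=(1,\dots,1)^T$.

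A *model run* with ratios $\gamma_k\in[0,\sigma]$ consists of planar vectors $x_k,p_k,d_k$ and real numbers $z_k,w_k,v_k$. It starts from $x_0$, $z_0=1$ and $\beta_0=0$, and obeys

$$\begin{gathered}
p_k=-Bx_k,\qquad a_k=\|p_k\|^2,\qquad d_k=p_k+\beta_kd_{k-1},\qquad h_k=\langle p_k,d_k\rangle,\\
\alpha_k=\frac{(1-\gamma_k)h_k}{d_k^TBd_k},\qquad s_k=\alpha_kd_k,\qquad x_{k+1}=x_k+s_k,
\end{gathered} \tag{5.2}$$

$$w_k=6\Lambda z_k+Y(x_k),\qquad v_k=\max\{w_k,0\}+\beta_kv_{k-1},\qquad z_{k+1}=z_k-\alpha_kv_k. \tag{5.3}$$

Let $J_k=\{0\}$ if $w_k>0$ and $J_k=\{0,\dots,m-1\}$ if $w_k<0$. With $y_k^j:=\nabla\varphi_j(x_{k+1})-\nabla\varphi_j(x_k)$, the coefficient is

$$\beta_{k+1}=\frac{|N_{k+1}|}{\max\{\eta\sqrt{a_{k+1}a_k},\,h_k\}},\qquad
N_{k+1}=\|p_{k+1}\|\Big(\|p_{k+1}\|-\|p_k\|+\max_{j\in J_k}\frac{\langle y_k^j,p_k\rangle}{2\|p_k\|}\Big). \tag{5.4}$$

Since $\langle p_{k+1},d_k\rangle=\gamma_kh_k$, every model run has $h_k\ge a_k$. A run is *regular up to $\bar k$* if $x_k\ne0$, $w_k\ne0$ and $v_k>0$ for all $k\le\bar k$.

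**Lemma 5.1.** *Let $\mathcal I=[0,\sigma]$ or $\mathcal I=\{0\}$. Suppose that every model run with ratios in $\mathcal I$ is regular up to $\bar k$ and satisfies $\|p_k\|>\delta\|p_0\|$ for $k\le\bar k$. Then, for all small $\varepsilon$, every run of Algorithm 3.1 on $F^\varepsilon$ that starts in $\mathcal B_\varepsilon$ and has ratios in $\mathcal I$ satisfies $T_\delta>\bar k$. If $\rho<\frac12$, its steps $0,\dots,\bar k$ satisfy the strong Wolfe conditions.*

*The same holds for the methods* (3.4) *with $\mathcal I=\{0\}$, if* (5.4) *is replaced by*

$$\beta_{k+1}=\frac1{a_k}\max\Big\{0,\ \max_{j\in J_{k+1}}\langle-y_k^j,p_{k+1}\rangle\Big\}. \tag{5.5}$$

*Proof.* By Lemma 3.1, all the runs in question use $d_k=p_k+\beta_kd_{k-1}$. Replace $F^\varepsilon(X)$ by $\varepsilon^{-4}F^\varepsilon(\varepsilon^2X)$ and $\omega$ by $\omega\varepsilon^{-4}$. This divides iterates and directions by $\varepsilon^2$ and preserves $\alpha_k,\beta_k,\gamma_k,U_k$ and (2.2). The objectives become

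$$f_0=\varphi_0(x)+3\Lambda\|z\|^2+\varepsilon\Pi(X),\qquad f_j=\varphi_j(x)+3\Lambda\|z\|^2+\varepsilon^{-2}z^{(j)} .$$

Suppose the conclusion fails along a sequence $\varepsilon\to0$. Mark the quantities of the failing runs by a superscript $\varepsilon$. Passing to subsequences, we show by induction that, for some model run with ratios in $\mathcal I$,

$$x_k^\varepsilon\to x_k,\qquad z_k^\varepsilon/\varepsilon\to z_k\mathbf 1,\qquad U_k^\varepsilon\to I, \tag{5.6}$$

together with the limits in (a)–(c) below. For $k=0$, (5.6) follows from the definition of $\mathcal B_\varepsilon$. Assume (5.6) at an index $k\le\bar k$, and assume (a)–(c) at earlier indices.

(a) *The subproblem.* There are multipliers $\lambda_j\ge0$ with sum $1$ such that

$$U_k^\varepsilon p_k^\varepsilon=-\sum_j\lambda_j\nabla f_j(X_k^\varepsilon),\qquad \langle\nabla f_j(X_k^\varepsilon),p_k^\varepsilon\rangle\le-a_k^\varepsilon,$$

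with equality whenever $\lambda_j>0$. The inequality for $j=0$ and (2.1) show that $p_k^\varepsilon$ is bounded. Let $p^{(j)}$ be its $z^{(j)}$-component. Then

$$-(1+o(1))\,p^{(j)}=6\Lambda(z_k^\varepsilon)^{(j)}+\lambda_0\varepsilon Y(x_k^\varepsilon)+\lambda_j\varepsilon^{-2}.$$

Hence $\lambda_j=O(\varepsilon^2)$ for $j\ge1$ and $\lambda_0\to1$. It follows that the planar part of $p_k^\varepsilon$ tends to $p_k$. For $j\ge1$ we now have

$$-(1+o(1))\,p^{(j)}=\varepsilon(w_k+o(1))+\lambda_j\varepsilon^{-2},\qquad \langle\nabla f_j(X_k^\varepsilon),p_k^\varepsilon\rangle=\varepsilon^{-2}p^{(j)}+O(1).$$

If $w_k>0$, the last inner product tends to $-\infty$. Then $\lambda_j=0$ and $p^{(j)}/\varepsilon\to-w_k$. If $w_k<0$, then $\lambda_j=0$ would make the inner product positive for small $\varepsilon$. So $\lambda_j>0$, the inner product equals $-a_k^\varepsilon$, and $p^{(j)}=O(\varepsilon^2)$.

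In both cases $p^{(j)}/\varepsilon\to-\max\{w_k,0\}$, $p_k^\varepsilon\to(p_k,0)$ and $a_k^\varepsilon\to a_k>0$. Moreover,

$$\langle\nabla f_j(X_k^\varepsilon),p_k^\varepsilon\rangle=-a_k^\varepsilon\quad(j\in J_k),\qquad \langle\nabla f_j(X_k^\varepsilon),p_k^\varepsilon\rangle\to-\infty\quad(j\notin J_k). \tag{5.7}$$

(b) *The coefficient.* Let $k\ge1$. The linear terms cancel in gradient differences, so $\nabla f_j(X_k^\varepsilon)-\nabla f_j(X_{k-1}^\varepsilon)\to(y_{k-1}^j,0)$. By (5.7) at $k-1$ and at $k$,

$$\begin{aligned}
H(X_k^\varepsilon,p_{k-1}^\varepsilon)&\to-a_{k-1}+\max_{j\in J_{k-1}}\langle y_{k-1}^j,p_{k-1}\rangle,\\
H(X_{k-1}^\varepsilon,p_k^\varepsilon)&\to-a_k+\max_{j\in J_k}\langle-y_{k-1}^j,p_k\rangle .
\end{aligned}$$

Also $T_{k,3}^\varepsilon\to(1-\gamma_{k-1})h_{k-1}$, and $h_{k-1}\ge a_{k-1}$, with equality when all steps are exact. Thus $\beta_k^\varepsilon\to\beta_k$, as given by (5.4) or (5.5).

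(c) *The step.* By (a) and (b), $d_k^\varepsilon\to(d_k,0)\ne0$, and the $z$-part of $d_k^\varepsilon/\varepsilon$ tends to $-v_k\mathbf 1$. Since $v_k>0$, for $j\ge1$ we have $\langle\nabla f_j(X),d_k^\varepsilon\rangle\to-\infty$ uniformly on bounded sets. On any such set, $H(X,d_k^\varepsilon)=\langle\nabla f_0(X),d_k^\varepsilon\rangle$ for small $\varepsilon$. In particular, $h_k^\varepsilon\to h_k$.

The function $f_0$ is $\frac12$-strongly convex for small $\varepsilon$, and $\langle\nabla f_0(X_{k+1}^\varepsilon),d_k^\varepsilon\rangle\le0$. So $\alpha_k^\varepsilon$ is bounded. Along a subsequence with $\gamma_k^\varepsilon\to\gamma_k\in\mathcal I$, the equation

$$\langle\nabla f_0(X_{k+1}^\varepsilon),d_k^\varepsilon\rangle=-\gamma_k^\varepsilon h_k^\varepsilon$$

gives $\alpha_k^\varepsilon\to\alpha_k$. The metric changes by $O(\varepsilon^4)$, so (5.6) holds at $k+1$. This completes the induction.

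By (a), $\|p_k^\varepsilon\|>\delta\|p_0^\varepsilon\|$ for $k\le\bar k$ and small $\varepsilon$. By (c), the quotient $(f_j(X_{k+1}^\varepsilon)-f_j(X_k^\varepsilon))/(\alpha_k^\varepsilon h_k^\varepsilon)$ tends to $-(1+\gamma_k)/2$ for $j=0$ and to $-\infty$ for $j\ge1$. So the strong Wolfe conditions hold if $\rho<\frac12$. This contradicts the choice of the runs. □

### *5.2. Geometry of the model*

Give the plane the inner product $x^TBx'$, with norm $|x|:=(x^TBx)^{1/2}$ and area form

$$x\wedge x':=\sqrt2\,\big(x^{(1)}x'^{(2)}-x^{(2)}x'^{(1)}\big).$$

Angles in this inner product are called $B$-angles. We use

$$\|x\|\le|x|\le\sqrt2\|x\|,\qquad |x|\le\|Bx\|\le\sqrt2|x|,\qquad x\wedge(-Bx)=\sqrt2\,x^{(1)}x^{(2)} .$$

Put $\ell_k:=(x_k\wedge d_k)/|d_k|$ and $P_k:=h_k/|d_k|$. Thus $\ell_k$ is the signed distance from the origin to the search line, and

$$|x_k|^2=\ell_k^2+P_k^2,\qquad |x_{k+1}|^2=\ell_k^2+\gamma_k^2P_k^2. \tag{5.8}$$

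Call step $k$ *inflating* if

$$\max_{j\in J_k}\langle y_k^j,p_k\rangle\ge\Lambda\|s_k\|\,\|p_k\| .$$

**Lemma 5.2.** *In the model* (5.2)–(5.4), *suppose that step $k$ is inflating and $x_{k+1}\ne0$. Then $\beta_{k+1}>0$, and the $B$-angle between $d_k$ and $d_{k+1}$ is at most $\vartheta:=C_1/\Lambda$.*

*Proof.* Since $\|p_{k+1}-p_k\|\le2\|s_k\|$, we have $N_{k+1}\ge\frac\Lambda4\|p_{k+1}\|\|s_k\|$ for $\Lambda\ge8$. By (5.8), $a_{k+1}\le2a_k$, so the denominator in (5.4) is at most $(1+2\eta)h_k$. By (5.2), $\|s_k\|\|d_k\|\ge(1-\sigma)h_k/2$. Therefore

$$\beta_{k+1}\|d_k\|\ge\frac{(1-\sigma)\Lambda}{8(1+2\eta)}\,\|p_{k+1}\| .$$

The claim follows from $d_{k+1}=p_{k+1}+\beta_{k+1}d_k$. □

Let $c_2:=(1-\sigma)t^2/80$. Call an index $i$ *good* if

$$x_i\ne0,\qquad x_i\wedge d_i\ge c_2\|x_i\|^2,\qquad \|d_i\|\le4\|p_i\| .$$

At a good index, $|d_i|\le8|x_i|$ and $P_i\ge a_i/|d_i|\ge|x_i|/8$. Hence

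$$\frac{c_2}{16}|x_i|\le\ell_i\le r|x_i|,\qquad r:=\frac{\sqrt{63}}8<1. \tag{5.9}$$

**Lemma 5.3.** *In the model* (5.2)–(5.4), *suppose that $J_0=\{0\}$. For every $\gamma_0\in[0,\sigma]$, we have $\beta_1>0$ and $\|p_1\|\ge t\|p_0\|/10$, and the index $1$ is good.*

*Proof.* The exact first step has length $\alpha^*=(4+t^2)/(8+t^2)$. The vector $p^*:=p_0-\alpha^*Bp_0$ satisfies $\langle p^*,p_0\rangle=0$ and

$$\frac{\|p^*\|}{\|p_0\|}=\frac{2t}{8+t^2}\in\Big[\frac t5,\frac t4\Big].$$

We have $p_1=\gamma_0p_0+(1-\gamma_0)p^*$. Thus $u:=\|p_1\|/\|p_0\|$ satisfies $t/10\le u\le\gamma_0+(1-\gamma_0)/4$. Since $\langle y_0^0,p_0\rangle=(1-\gamma_0)a_0$, formula (5.4) gives

$$\beta_1=\Big(\frac{1+\gamma_0}2-u\Big)\min\{u,1/\eta\}\in\Big[\frac{(1-\sigma)t}{40},\,u\Big].$$

In particular, $\|d_1\|\le2\|p_1\|$.

Now $x_1=(1-2\alpha_0,(1-\alpha_0)t)^T$ with $0<\alpha_0\le\alpha^*$. So $\|x_1\|^2\le1+t^2\le\sqrt2$ and $(1-2\alpha_0)(1-\alpha_0)\ge-t^2/16$. Using $x_1\wedge p_0=x_0\wedge p_0=\sqrt2\,t$, we obtain

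$$x_1\wedge d_1=\sqrt2\,t\big[(1-2\alpha_0)(1-\alpha_0)+\beta_1\big]\ge\sqrt2\,c_2\ge c_2\|x_1\|^2.\qquad\square$$

### *5.3. Four quadratic objectives*

For $j=1,2,3$ let

$$E_j:=\begin{pmatrix}\cos(2\pi j/3)&\sin(2\pi j/3)\\ \sin(2\pi j/3)&-\cos(2\pi j/3)\end{pmatrix},\qquad A_j:=8\Lambda I+4\Lambda E_j-\tfrac13B .$$

Consider on $\mathbb R^2\times\mathbb R^3$ the objectives

$$f_0=\tfrac12x^TBx+3\Lambda\|z\|^2,\qquad f_j=\tfrac12x^TA_jx+3\Lambda\|z\|^2+z^{(j)}\quad(j=1,2,3). \tag{5.10}$$

For every $\varepsilon$, this is (5.1) with $Y=0$ and $\varphi_j(x)=\frac12x^TA_jx$. Assumption 2.1 holds with $\nu=1$ and $L=\kappa=12\Lambda$.

**Theorem 5.1.** *There are $c,\kappa_0,\delta_0>0$, depending only on $\sigma$ and $\eta$, with the following property. For $\kappa=12\Lambda\ge\kappa_0$ and $0<\delta\le\delta_0$, problem* (5.10) *has a nonempty open set of starting points from which every run of DVM-R3TCG with ratios in $[0,\sigma]$ satisfies*

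$$T_\delta\ge c\,\kappa^2\log(1/\delta).$$

*This includes exact line search and all Wolfe steps that do not overshoot. The starting points can be taken with $\|p_0\|$ arbitrarily small.*

*Proof.* For nonzero planar vectors $s,p$ with Euclidean polar angles $\arg s$ and $\arg p$,

$$s^TE_jp=\|s\|\|p\|\cos(\arg s+\arg p-2\pi j/3).$$

One of these three cosines is at least $\frac12$. Therefore

$$\max_{1\le j\le3}s^TA_jp\ge\Lambda\|s\|\|p\|\qquad\text{whenever }\langle s,p\rangle\ge0. \tag{5.11}$$

Consider any model run. We have $w_0=v_0=6\Lambda$, so Lemma 5.3 applies. Since $\alpha_0\ge(1-\sigma)/2$, we have $z_1<0$ for large $\Lambda$. The sequence $z_k$ does not increase, so $w_k<0$ for $k\ge1$. As $\langle s_k,p_k\rangle=\alpha_kh_k>0$, (5.11) shows that every step $k\ge1$ is inflating.

Let $q_k:=P_k/\ell_k$. By (5.9), $\ell_1\ge c$ and $q_1\le\bar q:=16/c_2$. Suppose that $\ell_k>0$ and $q_k\le\bar q$ for some $k\ge1$. Then $x_{k+1}\ne0$ by (5.8).

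The pairs $(\gamma_kP_k,\ell_k)$ and $(P_{k+1},\ell_{k+1})$ are the coordinates of $-x_{k+1}$ in the positively oriented $B$-orthonormal frames that begin with $d_k/|d_k|$ and $d_{k+1}/|d_{k+1}|$. By Lemma 5.2, these frames differ by a rotation through at most $\vartheta$. Hence

$$\ell_{k+1}\ge(1-\vartheta^2-\vartheta q_k)\,\ell_k,\qquad P_{k+1}\le(\sigma q_k+\vartheta)\,\ell_k .$$

Put $\sigma':=(1+\sigma)/2$. Take $\Lambda$ so large that $1-\vartheta^2-\vartheta\bar q\ge\max\{\sigma/\sigma',\frac12\}$ and $2\vartheta\le1-\sigma'$. Then $\ell_{k+1}>0$ and

$$q_{k+1}\le\sigma'q_k+2\vartheta\le\bar q .$$

By induction, all $x_k$ are nonzero and $\beta_k>0$ for all $k\ge1$. So all $v_k$ are positive and the run is regular. Moreover, $q_k\le(\sigma')^{k-1}\bar q+2\vartheta/(1-\sigma')$. For $k\ge1$ it follows that

$$\|p_k\|\ge\ell_k\ge\ell_1\exp\Big(-2\sum_{i=1}^{k-1}(\vartheta^2+\vartheta q_i)\Big).$$

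Consequently there are $c_0\in(0,1]$ and $C_0$ such that

$$\|p_k\|\ge c_0\exp(-C_0k/\kappa^2)\,\|p_0\|\qquad(k\ge0). \tag{5.12}$$

Take $\delta_0:=c_0^2/4$ and $\bar k:=\lfloor\kappa^2\log(1/\delta)/(2C_0)\rfloor$. For $k\le\bar k$, the right side of (5.12) is at least $c_0\sqrt\delta\,\|p_0\|>\delta\|p_0\|$. Lemma 5.1 gives $T_\delta\ge\bar k+1$ on $\mathcal B_\varepsilon$ for all small $\varepsilon$. On this ball the initial criticality measure is $O(\varepsilon^2)$. □

**Remark 5.1.** The same bound holds when the metric fits the secant data exactly. The four Hessians in (5.10) sum to $2\kappa I$. For $F/\kappa$ and the choice $\lambda^0=\frac12(1,1,1,1)^T$ suggested in [1], we therefore have $y_k=s_k$ and $U_k=I$, for every $\omega$. With $U_k=I$ and given nonnegative ratios, multiplying $F$ by a positive constant does not change the iterates. So Theorem 5.1 with $m_L=m_U=1$ covers these runs.

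**Corollary 5.2.** *With exact line search, the vector PRP+, HS+ and LS+ methods satisfy $T_\delta\le C\kappa^2\log(1/\delta)$ on all quadratic problems obeying Assumption 2.1. For large $\kappa$ and small $\delta$, they satisfy $T_\delta\ge c\kappa^2\log(1/\delta)$ on problem* (5.10), *from a nonempty open set of starting points that depends on $\kappa$ and $\delta$. The constants are absolute.*

*Proof.* Exact steps on quadratics satisfy (2.2) with $\rho=\frac14$, $\sigma=\frac12$ and $e=\mathbf 1$. They give $h_k\ge a_k$, and hence $W_{k+1}\ge a_k$ for all three choices in (3.4). The numerator of $\beta_{k+1}$ is at most

$$|H(x_k,p_{k+1})-H(x_{k+1},p_{k+1})|\le\Delta_kb_{k+1},$$

which replaces (4.1). The proofs of Lemma 4.1 and Theorem 4.1 now apply with $\Gamma=\kappa$ and $V=0$.

For the lower bound, fix $\sigma=\frac12$ and $\eta=1$ in the definition of $x_0$, and use the model with (5.5). As before, $w_0>0$ and $w_k<0$ for $k\ge1$. Since $\langle s_k,p_{k+1}\rangle=0$, we may apply (5.11) to $-s_k$ and $p_{k+1}$. Together with $\|s_k\|\|d_k\|\ge a_k/2$, this gives

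$$\beta_{k+1}\|d_k\|\ge\tfrac12\Lambda\|p_{k+1}\|\qquad(k\ge0).$$

Starting from $\ell_0>0$, we obtain inductively $\beta_{k+1}>0$ and $\ell_{k+1}\ge\ell_k\cos(C/\Lambda)$. So the run is regular and satisfies (5.12). Lemma 5.1 completes the proof. □

For a single quadratic, these three methods are the linear conjugate gradient method and terminate within $n$ steps.

### *5.4. Two objectives*

In (5.10), three objectives take turns to inflate the coefficient. We now build one function that does so all the way around an ellipse. For $x\ne0$, let $\mathbf n(x):=-Bx/\|Bx\|$. Let $\mathbf t(x)$ be the Euclidean unit vector with $\langle\mathbf t(x),\mathbf n(x)\rangle=0$ and $x\wedge\mathbf t(x)>0$.

**Lemma 5.4.** *There are a smooth function $\Psi$ with compact support in $\{\sqrt r<|x|<1/\sqrt r\}$ and a constant $c_3\in(0,\frac12)$ such that*

$$\langle\nabla^2\Psi(x')s,\mathbf n(x)\rangle\ge\|s\|$$

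*whenever $1-c_3\le|x|\le1$, $|x'-x|\le c_3$, and the $B$-angle between $s$ and $\mathbf t(x)$ is at most $c_3$.*

*Proof.* Parametrize the ellipse $|x|=1$ counterclockwise by Euclidean arc length, and denote derivatives along it by dots. Then $\dot{\mathbf t}=\mathsf k\mathbf n$ and $\dot{\mathbf n}=-\mathsf k\mathbf t$, where $\mathsf k$ is the curvature. Let $\bar{\mathsf k}$ be its mean. The variance of $\mathsf k$ is positive because the ellipse is not a circle. The equations

$$\dot\Psi_0=\frac{2(\mathsf k-\bar{\mathsf k})}{\operatorname{Var}\mathsf k},\qquad \dot\Psi_1=2-\mathsf k\dot\Psi_0$$

have right sides of mean zero. They therefore have smooth periodic solutions.

In a thin tubular neighborhood of the ellipse, set $\Psi(x+u\,\mathbf n(x)):=\Psi_0(x)+u\Psi_1(x)$ for $|x|=1$. Multiply by a cutoff that equals $1$ near the ellipse. On the ellipse, $\nabla\Psi=\dot\Psi_0\mathbf t+\Psi_1\mathbf n$. Differentiating along it gives

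$$\langle\nabla^2\Psi\,\mathbf t,\mathbf n\rangle=\mathsf k\dot\Psi_0+\dot\Psi_1=2 .$$

The claim follows by compactness and continuity. □

This function works only in a thin annulus. The next lemma lets the iterates jump from one annulus to a smaller one without coming too close to the origin. Let

$$\mathcal S:=\{x\ne0:\ x^{(1)}x^{(2)}\ge\|x\|^2/4\}.$$

**Lemma 5.5.** *In the model* (5.2)–(5.4), *suppose that $\gamma_k=0$, $J_k=\{0\}$, $\ell_k>0$ and $x_{k+1}\in\mathcal S$. Then $\beta_{k+1}>0$ and the index $k+1$ is good.*

*Proof.* Write $x=x_{k+1}$ and $p=p_{k+1}$. The vectors $x$ and $d_k$ are $B$-orthogonal, and both $x\wedge d_k$ and $x\wedge p$ are positive. Expanding $p$ in the basis $x,d_k$ shows that $p^TBd_k>0$.

Since $p_k=p+\alpha_kBd_k$, we get $\langle p,p_k\rangle>\|p\|^2$. Hence $\langle y_k^0,p_k\rangle=\langle p_k-p,p_k\rangle<\|p_k\|^2-\|p\|^2$, and

$$N_{k+1}<-\frac{\|p\|\,(\|p\|-\|p_k\|)^2}{2\|p_k\|}\le0 .$$

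So $\beta_{k+1}>0$.

Also $|N_{k+1}|\le3\|p\|\|s_k\|$ and $\|s_k\|\|d_k\|\le h_k$, which give $\|d_{k+1}\|\le4\|p\|$. Finally, $x\wedge d_{k+1}\ge x\wedge p\ge\|x\|^2/4\ge c_2\|x\|^2$. □

**Theorem 5.3.** *There are $c,\kappa_0,\delta_0>0$, depending only on $\sigma$ and $\eta$, with the following property. For $\kappa\ge\kappa_0$ and $0<\delta\le\delta_0$, there are a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^2$ satisfying Assumption 2.1 with $L/\nu=\kappa$, and a nonempty open set of starting points, such that DVM-R3TCG with exact line search satisfies*

$$T_\delta>\bar k:=\lfloor c\,\kappa^2\log(1/\delta)\rfloor .$$

*If $\rho<\frac12$, the steps $0,\dots,\bar k$ satisfy the strong Wolfe conditions. The data can be chosen with $\nu=\frac12$ and $\|p_0\|$ arbitrarily small.*

*Proof.* Let $G:=\max\|\nabla^2\Psi\|$, $M:=4(G+1)$ and $\Lambda:=\kappa/(4M)$. We use a finite sum

$$\varphi_1(x)=\Lambda\Big(\frac M2\|x\|^2+\sum_lR_l^2\,\Psi(x/R_l)\Big),\qquad 0<R_{l+1}\le rR_l. \tag{5.13}$$

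The terms of the sum have disjoint supports, so $\Lambda I\preceq\nabla^2\varphi_1\preceq2M\Lambda I$. For small $\varepsilon$, problem (5.1) then satisfies Assumption 2.1 with $\nu=\frac12$ and $L=2M\Lambda$.

We first choose the radii $R_l$ and the sets $J_k$, using only (5.2) and (5.4) with $\gamma_k=0$. The proofs of Lemmas 5.2, 5.3 and 5.5 do not use (5.3). Afterwards we choose $Y$ so that (5.3) produces these sets.

Set $J_0=\{0\}$. By Lemma 5.3, the index $1$ is good. The construction proceeds in stages, each of which begins at a good index $i$.

*Entering an annulus.* Put $R:=|x_{i+1}|=\ell_i$ and add the term of radius $R$ to (5.13). By (5.9), $R\le r|x_i|$. Since $|x_k|$ decreases, $R$ is at most $r$ times the previous radius, and the new term vanishes near $x_0,\dots,x_i$. The run constructed so far is therefore unchanged.

Provisionally set $J_k=\{0,1\}$ for $k\ge i$. As $i$ is good, $\langle s_i,p_i\rangle=\alpha_ia_i\ge\|s_i\|\|p_i\|/4$. Hence

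$$\langle y_i^1,p_i\rangle\ge\Lambda(M/4-G)\|s_i\|\|p_i\|=\Lambda\|s_i\|\|p_i\|,$$

so step $i$ is inflating.

*Rotating in the annulus.* Take $\Lambda$ so large that $\vartheta\le c_3$. Let $k\ge i+1$. Suppose that step $k-1$ is inflating, $\ell_{k-1}>0$ and $|x_k|\ge(1-c_3)R$.

Since step $k-1$ is exact, $d_{k-1}$ is a positive multiple of $\mathbf t(x_k)$. By Lemma 5.2, $\beta_k>0$ and $d_k$ makes a $B$-angle $\vartheta_k\le\vartheta$ with this vector. Thus

$$\ell_k=|x_{k+1}|=|x_k|\cos\vartheta_k>0,\qquad |s_k|=|x_k|\sin\vartheta_k\le c_3R,$$

and the step advances the polar $B$-angle of the iterate by $\vartheta_k$.

Lemma 5.4 applies with $x=x_k/R$ and $x'=(x_k+us_k)/R$ for $0\le u\le1$. In particular, the step lies in the support of the new term, where the other terms of the sum vanish. Therefore

$$\langle y_k^1,p_k\rangle=\Lambda M\langle s_k,p_k\rangle+\Lambda\int_0^1\Big\langle\nabla^2\Psi\Big(\frac{x_k+us_k}R\Big)s_k,\,p_k\Big\rangle du\ge\Lambda\|s_k\|\|p_k\| .$$

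So step $k$ is inflating as well.

Put $\Theta_k:=\vartheta_{i+1}+\dots+\vartheta_{k-1}$. Then $|x_k|\ge R(1-\vartheta\Theta_k/2)$, so this induction continues as long as $\Theta_k\le2c_3/\vartheta$. If that inequality holds for all $k$, the stage never ends and $|x_k|\ge R/2$ throughout.

*Leaving the annulus.* Otherwise $\Theta_k$ crosses the interval $[c_3/\vartheta,\,2c_3/\vartheta]$ in increments of at most $\vartheta$. For large $\Lambda$, this interval is longer than $4\pi$, and $\vartheta$ is smaller than the $B$-angle of each of the two sectors forming $\mathcal S$. So there is an index $i'$ with

$$c_3/\vartheta\le\Theta_{i'}\le2c_3/\vartheta,\qquad x_{i'}\in\mathcal S .$$

Reset $J_{i'-1}:=\{0\}$. This set first enters the recursion through $\beta_{i'}$, so $x_0,\dots,x_{i'}$ are unchanged. By Lemma 5.5, $\beta_{i'}>0$ and $i'$ is good. The next stage begins at $i'$, and

$$i'-i\ge c_3/\vartheta^2,\qquad |x_{i'}|\ge R/2\ge c_2|x_i|/32 .$$

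*Completing the construction.* Every completed stage has at least $c_3/\vartheta^2$ steps. During any stage, $|x_k|$ stays at least $c_2/32$ times its initial value. Hence

$$\|p_k\|\ge|x_k|\ge|x_1|\,(c_2/32)^{1+k\vartheta^2/c_3}.$$

Since $\vartheta=4MC_1/\kappa$, this is an estimate of the form (5.12). Choose $\delta_0$ and $\bar k$ as in the proof of Theorem 5.1, and keep only the stages that begin at or before $\bar k$.

For $k\le\bar k$, prescribe $w_k=1$ if $J_k=\{0\}$ and $w_k=-1$ otherwise. Compute $v_k$ and $z_k$ from the last two formulas in (5.3). All $v_k$ are positive, because $v_0=1$ and $\beta_k>0$ for $k\ge1$. The points $x_0,\dots,x_{\bar k}$ are distinct, because $|x_k|$ strictly decreases. We can therefore choose $Y\in C_c^\infty(\mathbb R^2)$ with

$$Y(x_k)=w_k-6\Lambda z_k\qquad(0\le k\le\bar k).$$

For these data, the constructed sequence is the unique model run with exact steps, and it is regular up to $\bar k$. Lemma 5.1 with $\mathcal I=\{0\}$ finishes the proof. □

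**Remark 5.2.** Theorem 5.3 holds for every $m\ge2$. Repeating an objective leaves $H$ unchanged, and the metric still changes by $O(\varepsilon^4)$ per step. In both examples, (4.2) gives $V\le1$ for all Wolfe runs once $\varepsilon$ is small. Thus Theorem 5.1, and Theorem 5.3 when $\rho<\frac12$, match the first bound of Theorem 4.1 up to constants.

**Remark 5.3.** The examples limit possible improvements of [1, Theorem 4.5] in two ways.

First, $g_k\ge\chi L\alpha_k$. By (4.3), the first $\bar k$ step lengths of the slow Wolfe runs have mean $O(1/(L\kappa))$. So the constant $\underline\alpha$ cannot be bounded below in terms of $L$ and the parameters alone, even for convex quadratics: Remark 5.1 gives such runs with $L=1$. For steepest descent, $\alpha_k\ge(1-\sigma)/L$.

Second, in both examples $p_0=-\nabla f_0(X_0)$, so the initial level set has diameter at most $D:=4\|p_0\|/\nu$. For $\tau=\delta_0\|p_0\|$ we have $LD/\tau=4\kappa/\delta_0$, and reaching $\|p_k\|\le\tau$ takes $\Omega((LD/\tau)^2)$ iterations. A bound in terms of $LD/\tau$ therefore cannot have exponent below $2$, even on convex problems.

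## 6. Conclusions

On smooth strongly convex problems with at least two objectives, DVM-R3TCG with Wolfe steps has worst-case complexity $\Theta(\kappa^2\log(1/\delta))$, provided that $\rho<\frac12$ and the variation of the metric is bounded by a constant. This is a factor $\kappa$ worse than the guarantee for vector steepest descent. The restart test and the safeguard never act during the slow iterations. The same order holds for PRP+, HS+ and LS+ with exact line search on quadratics. For DVM-R3TCG, the modified denominator (3.3) removes the extra factor and preserves the nonconvex convergence theory.

The lower bounds concern starting points chosen for the required accuracy, so they do not determine the asymptotic rate of a single infinite run. We also leave open whether two quadratic objectives suffice, and what happens under line searches that overshoot systematically.
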